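# Lower previsions induced by multi-valued mappings: sharp error bounds without 2-monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strongly measurable multi-valued mapping turns a coherent lower probability into a lower prevision on its final space. Miranda, de Cooman and Couso proved that, if the lower probability is 2-monotone, this lower prevision can be recovered on measurable gambles from its values on events. We replace 2-monotonicity by an error term and determine its size. Suppose that the 2-monotonicity inequalities hold up to $\delta>0$, and consider measurable gambles with values in $[0,1]$. On finite initial fields with at most $n$ atoms, the worst-case error is $\min\{1,n\delta\}$ up to a factor $n^{o(1)}$, uniformly in $\delta$. On arbitrary initial spaces, it is exactly $1/e$ for every $\delta>0$.

**Keywords:** Choquet integral, coherence, lower prevision, multi-valued mapping, natural extension, stability, 2-monotonicity.

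**AMS Classification:** 28E10, 54C60, 68T37.

## 1 Introduction

In the behavioural theory of imprecise probabilities ([14]), a subject's buying prices for gambles are usually not determined by the betting rates for events. It is therefore useful to know when events suffice. Miranda, de Cooman and Couso ([9]) studied this for a coherent lower probability $\underline P$ that is carried to another space by a strongly measurable multi-valued mapping. One can first extend $\underline P$ to gambles and then transport it, which gives a lower prevision $\underline P_\circ$. One can also transport only the events and extend afterwards, which gives a lower prevision $\underline E_*$.

Their change of variables theorem ([9, Theorem 8]) says that, for 2-monotone $\underline P$, the two procedures agree on measurable gambles and are given by a Choquet integral. They also show by an example that the equality can fail otherwise. This leaves two questions: (i) how much is lost by working with events when the 2-monotonicity inequalities are violated by at most $\delta$; and (ii) how does the loss depend on the size of the initial space?

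Let $\Delta(n,\delta)$ be the supremum of $\underline P_\circ(X)-\underline E_*(X)$ over all such models whose initial field is finite with at most $n$ atoms, and all measurable gambles $0\le X\le1$. We prove that there are absolute constants $c,C>0$ such that, for all $n\ge4$ and $\delta\ge0$,
$$
c\min\Big\{1,\frac{n\delta}{\log n}\Big\}\le\Delta(n,\delta)\le\min\Big\{\frac1e,\ n\delta\,e^{C\sqrt{\log n\log\log n}}\Big\}. \tag{1}
$$
The upper bound also holds for the error of the Choquet integral. So the change of variables theorem is the case $\delta=0$ of an estimate that is linear in $\delta$, with an optimal exponent of $n$. We also prove that $\Delta(n,\delta)\to1/e$ as $n\to\infty$ for every fixed $\delta>0$.

The exact theory rests on the Choquet representation of the natural extension of a 2-monotone lower probability ([13]). De Cooman, Troffaes and Miranda ([6]) extended it to exact functionals on lattices of gambles and to $\wedge$-homomorphisms, still under exact 2-monotonicity. Outer approximation by 2-monotone models is studied in [4] and [10], and the error of finitely specified lower previsions in [12].

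The closest quantitative results that we know concern approximately submodular functions. Chierichetti, Dasgupta and Kumar ([5]) show that such a function lies within $O(n^2\delta)$ of a submodular one. Ajayi, Lee and Schaefer ([1]) compare its Choquet integral, or Lovász extension, with its convex closure. Harris, Prasad and Trockman ([7, Appendix B]) find points in a relaxed core of a perturbed supermodular game. These results control values on events, convex combinations of events, or relaxed constraints. Natural extension allows arbitrarily large stakes, which can amplify small discrepancies, and controlling this amplification is our main task. We know of no earlier determination of the exponent in (1), or of the limit of $\Delta(n,\delta)$.

Section 2 collects the notions we need. Section 3 reduces the problem to the initial space and gives some elementary bounds. The main upper bound is proved in Section 4, and Section 5 shows to what extent the bounds are optimal.

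## 2 Basic notions

### 2.1 Natural extension and Choquet integration

A *gamble* is a bounded real function, and $\operatorname{osc}Y=\sup Y-\inf Y$. Let $\underline P$ be a lower probability on a $\sigma$-field $\mathscr A_\Lambda$ of subsets of $\Lambda$. We write $\mathscr M(\underline P)$ for the set of linear previsions that dominate it. Then $\underline P$ is *coherent* if it is the lower envelope of $\mathscr M(\underline P)$. In that case its *natural extension* is
$$
\underline E(Y)=\min_{P\in\mathscr M(\underline P)}P(Y)=\sup\Big\{\alpha\colon Y-\alpha\ge\sum_j\mu_j[I_{A_j}-\underline P(A_j)]\Big\}, \tag{2}
$$
where the supremum ranges over finite families of events $A_j\in\mathscr A_\Lambda$ and stakes $\mu_j\ge0$. It is the smallest coherent extension of $\underline P$ to all gambles. It is monotone, superadditive and positively homogeneous, and it commutes with the addition of constants ([14, Chapters 2 and 3]).

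The Choquet integral of a measurable gamble $Y$ is
$$
(C)\int Y\,\mathrm d\underline P=b+\int_b^\infty\underline P(\{Y\ge t\})\,\mathrm dt,
$$
for any $b\le\inf Y$. It never exceeds $\underline E(Y)$. For simple gambles this follows from superadditivity, and both functionals are continuous under uniform convergence.

### 2.2 Induced models

Throughout, $\Gamma\colon\Lambda\to\wp(\Omega)$ has non-empty values and is *strongly measurable*: the set $A_*=\{\lambda\colon\Gamma(\lambda)\subseteq A\}$ belongs to $\mathscr A_\Lambda$ for every $A$ in a given $\sigma$-field $\mathscr A_\Omega$. For a gamble $X$ on $\Omega$ and $A\in\mathscr A_\Omega$, put
$$
X_\circ(\lambda)=\inf_{\omega\in\Gamma(\lambda)}X(\omega),\qquad \underline P_\circ(X)=\underline E(X_\circ),\qquad \underline P_*(A)=\underline P(A_*).
$$
If $\underline P$ is coherent, then $\underline P_\circ$ is a coherent lower prevision that extends $\underline P_*$ ([9, Theorem 2 and Section 5]). We denote the natural extension of $\underline P_*$ by $\underline E_*$.

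When $\underline P$ is a probability on a finite space, $\underline P_*$ is called a *belief function*. Belief functions are 2-monotone ([9, Theorem 1]).

## 3 A first step beyond 2-monotonicity

**Definition 1.** The *defect* of a coherent lower probability $\underline P$ is
$$
\delta(\underline P)=\sup_{A,B\in\mathscr A_\Lambda}\big[\underline P(A)+\underline P(B)-\underline P(A\cup B)-\underline P(A\cap B)\big].
$$
Its *integration error* $\varepsilon(\underline P)$ is the supremum of $\underline E(Z)-(C)\int Z\,\mathrm d\underline P$ over all measurable gambles $0\le Z\le1$.

The defect lies in $[0,1]$, and it vanishes exactly when $\underline P$ is 2-monotone. The integration error controls all multi-valued mappings at once.

**Proposition 1.** *For every coherent $\underline P$ and every $\mathscr A_\Omega$-measurable gamble $X$,*
$$
(C)\int X_\circ\,\mathrm d\underline P=(C)\int X\,\mathrm d\underline P_*\le\underline E_*(X)\le\underline P_\circ(X)\le(C)\int X\,\mathrm d\underline P_*+\varepsilon(\underline P)\operatorname{osc}X.
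$$

*Proof.* Since $\{X_\circ\ge t\}=\{X\ge t\}_*$, the gamble $X_\circ$ is measurable and the two integrals agree. The first inequality was noted in Section 2.1. The second holds because $\underline P_\circ$ is a coherent extension of $\underline P_*$. The third follows by translating and rescaling $X_\circ$, since $\operatorname{osc}X_\circ\le\operatorname{osc}X$. □

We next introduce notation that stays in force until the end of Section 4. Suppose that $\mathscr A_\Lambda$ is finite, with at most $n$ atoms. By Eq. (2), we may identify atoms with points when calculating $\varepsilon(\underline P)$. So assume that $|\Lambda|\le n$ and $\mathscr A_\Lambda=\wp(\Lambda)$, and write $\delta=\delta(\underline P)$.

Fix a gamble $0\le Z\le1$ and choose $P_0\in\mathscr M(\underline P)$ with $P_0(Z)=\underline E(Z)$. Define
$$
f(A)=P_0(A)-\underline P(A),\qquad G(Y)=P_0(Y)-\underline E(Y),
$$
$$
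F(Y)=\int_{-\infty}^{\infty}f(\{Y>t\})\,\mathrm dt=P_0(Y)-(C)\int Y\,\mathrm d\underline P.
$$
The quantity to be bounded is $F(Z)$. We have $0\le f\le1$, $f(\emptyset)=f(\Lambda)=0$, and
$$
f(A\cup B)+f(A\cap B)\le f(A)+f(B)+\delta. \tag{3}
$$
Both $F$ and $G$ are positively homogeneous, are unaffected by adding constants, and take the value $f(A)$ at $I_A$. Moreover, $G$ is subadditive and
$$
0\le G(Y)\le F(Y)\le\operatorname{osc}Y\cdot\max_t f(\{Y>t\}). \tag{4}
$$

The vector $P_0$ minimises $P(Z)$ subject to $P(\Lambda)=1$ and $P(A)\ge\underline P(A)$ for all $A$. By linear programming duality, $Z$ is a constant plus a non-negative combination of the indicators of active constraints. Carathéodory's theorem for cones then gives
$$
Z=\text{const}+\sum_{j=1}^m\mu_jI_{A_j},\qquad m\le n,\quad\mu_j>0,\quad f(A_j)=0. \tag{5}
$$

**Proposition 2.** *Let $\underline P$ be a coherent lower probability on an arbitrary $\sigma$-field $\mathscr A_\Lambda$. Then:*

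*(i) $\varepsilon(\underline P)\le1/e$;*

*(ii) if $\mathscr A_\Lambda$ is finite with at most $n$ atoms, then $\varepsilon(\underline P)\le n^2\delta(\underline P)/4$;*

*(iii) if $\delta(\underline P)=0$, then $\varepsilon(\underline P)=0$.*

*Proof.* For (i), let $0\le Z\le1$ be measurable and put $t=\underline E(Z)$. For $0\le s<t$ we have $Z\le s+(1-s)I_{\{Z\ge s\}}$, so $\underline P(\{Z\ge s\})\ge(t-s)/(1-s)$. Hence, with $0\ln0=0$,
$$
t-(C)\int Z\,\mathrm d\underline P\le\int_0^t\frac{1-t}{1-s}\,\mathrm ds=-(1-t)\ln(1-t)\le\frac1e.
$$

For (ii), consider a level set $B=\{Z>t\}$ other than $\emptyset$ and $\Lambda$. If $u\in B$ and $v\notin B$, then $Z(u)>Z(v)$. So some event $A_{j(u,v)}$ in Eq. (5) contains $u$ but not $v$, and
$$
B=\bigcup_{u\in B}\bigcap_{v\notin B}A_{j(u,v)}.
$$
This expression uses fewer than $n^2/4$ binary operations. By Eq. (3) and $f\ge0$, the value of $f$ at a union or intersection exceeds the sum of its values at the two operands by at most $\delta$. Thus $f(B)\le n^2\delta/4$, and Eq. (4) applies.

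For (iii), let $Z$ be simple and measurable, and let $\alpha$ be admissible for $Z$ in Eq. (2). Apply (ii) to the finite field generated by the events used there and the level sets of $Z$. This gives $\alpha\le(C)\int Z\,\mathrm d\underline P$. Take the supremum over $\alpha$, and then pass to uniform limits. □

Statement (iii) is Walley's result ([13]), and together with Proposition 1 it gives [9, Theorem 8]. The calculation in (i) is also familiar: the same constant arises in prophet inequalities ([8]) and in robust pricing ([3]). Our contribution concerning (i) is Theorem 10, which shows that no positive bound on the defect improves it.

## 4 An almost linear bound

We continue with the finite setting above, and assume that $n\ge4$ and $\delta>0$. Put
$$
L=\lceil\log_2n\rceil+2,\qquad\rho=nL^2\delta,\qquad K=64L^2.
$$
Note that $4\le L\le n$, and hence $n\delta\le\rho/16$.

We treat the small and the large stakes in Eq. (5) differently. Small stakes are handled by sorting events into a chain. For large stakes, we show that $f$ is small on the whole field generated by the corresponding events. We also show that a gamble measurable with respect to such a field can be removed at a cost that does not depend on its size.

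### 4.1 Small stakes

The first lemma is an auxiliary approximate convexity estimate, of the kind studied in [1]. Its proof is a continuous form of Batcher's bitonic merging ([2]).

**Lemma 3.** *(i) Assign to each $\lambda\in\Lambda$ a half-open arc of the circle $\mathbb R/\ell\mathbb Z$, of length $Y(\lambda)\in[0,\ell]$. Let $B_t$ be the set of those $\lambda$ whose arc contains $t$. Then*
$$
F(Y)\le\int_0^\ell f(B_t)\,\mathrm dt+L\ell\delta.
$$
*(ii) For at most $2n$ events $B_i$ and numbers $\nu_i\ge0$,*
$$
F\Big(\sum_i\nu_iI_{B_i}\Big)\le\sum_i\nu_i\,[f(B_i)+L^2\delta].
$$

*Proof.* For (i), call such an assignment a *system*, and call $F(Y)-\int_0^\ell f(B_t)\,\mathrm dt$ its *excess*. A system has two children on the circle of length $\ell/2$, given by the events $B_t\cup B_{t+\ell/2}$ and $B_t\cap B_{t+\ell/2}$. In them, an arc $[u,u+y)$ becomes
$$
[u,u+\min\{y,\ell/2\})\quad\text{and}\quad[u,u+(y-\ell/2)^+),
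$$
respectively. The definition of $F$ gives
$$
F(Y)=F(\min\{Y,\ell/2\})+F((Y-\ell/2)^+).
$$
By Eq. (3), the excess of a system is therefore at most the sum of the excesses of its children, plus $\ell\delta/2$.

Call an arc *proper* if it is neither empty nor the whole circle, and a system *active* if it has a proper arc. An inactive system has excess zero, and its children are inactive. A proper arc gives a proper arc in at most one child, and other arcs give none. So generation $i$ contains at most $\min\{2^i,n\}$ active systems. By Eq. (4), its total excess is at most $n\ell2^{-i}$, which tends to zero. The original excess is thus at most
$$
\sum_{i\ge0}\min\{2^i,n\}\,2^{-i-1}\ell\delta\le\Big(\frac{L-2}2+1\Big)\ell\delta\le L\ell\delta.
$$

For (ii), let $0\le Y_1\le\ell_1$ and $0\le Y_2\le\ell_2$. Regard $[-\ell_1,\ell_2)$ as a circle, and apply (i) to the arcs $[-Y_1(\lambda),Y_2(\lambda))$. We obtain
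$$
F(Y_1+Y_2)\le F(Y_1)+F(Y_2)+L(\ell_1+\ell_2)\delta.
$$
Now add the gambles $\nu_iI_{B_i}$ along a binary tree of depth at most $L$, bounding each partial sum by the total of its coefficients. Each level of the tree contributes at most $L\delta\sum_i\nu_i$. □

### 4.2 Removing a measurable gamble

**Lemma 4.** *Let $\mathscr H$ be a field of subsets of $\Lambda$ on which $f\le W$. For every gamble $0\le Y\le1$ and every $\mathscr H$-measurable gamble $H$,*
$$
F(Y)\le F(Y+H)+LW+7n\delta.
$$

*Proof.* We first show that, for any event $B$ and any integer-valued $\mathscr H$-measurable $H$,
$$
f(B)\le F(I_B+H)+LW+6n\delta. \tag{6}
$$
We have
$$
F(I_B+H)=\sum_{k\in\mathbb Z}f(T_k),\qquad T_k=(B\cap\{H=k\})\cup\{H>k\}.
$$
Replacing the values of $H$ by their ranks $0,1,\dots$ only deletes non-negative terms from this sum. So we may assume that $0\le H<2^{L-2}$.

Suppose that $0\le H<2N$ for some integer $N$, and let $T'_k$ be the events that correspond to $\lfloor H/2\rfloor$ in the same way. Put
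$$
U_k=\{H\ge2k\},\qquad V_k=\{H=2k\}\cup U_{k+1},\qquad D_k=\{H\text{ is even}\}\cup U_k.
$$
These events satisfy
$$
T'_k=T_{2k+1}\cup(T_{2k}\cap V_k),\qquad T_{2k}\cup V_k=U_k,
$$
$$
D_{k+1}\cap U_k=V_k,\qquad D_{k+1}\cup U_k=D_k.
$$
Three applications of Eq. (3) give
$$
\begin{aligned}
f(T'_k)&\le f(T_{2k+1})+f(T_{2k}\cap V_k)+\delta,\\
f(T_{2k}\cap V_k)+f(U_k)&\le f(T_{2k})+f(V_k)+\delta,\\
f(V_k)+f(D_k)&\le f(D_{k+1})+f(U_k)+\delta.
\end{aligned}
$$
Adding them, we find
$$
f(T'_k)\le f(T_{2k})+f(T_{2k+1})+f(D_{k+1})-f(D_k)+3\delta.
$$
Sum over $0\le k<N$. Since $D_0=\Lambda$ and $D_N\in\mathscr H$,
$$
F(I_B+\lfloor H/2\rfloor)\le F(I_B+H)+W+3N\delta.
$$
After $L-2$ such steps, $H$ has become zero. The successive values $N=2^{L-3},\dots,2,1$ add up to less than $2n$. This proves Eq. (6).

Now let $Y$ and $H$ be as in the statement. Assign to $\lambda$ the arc $[H(\lambda),H(\lambda)+Y(\lambda))$ of $\mathbb R/\mathbb Z$, and define $B_t$ as in Lemma 3. Then
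$$
\lceil Y+H-t\rceil=I_{B_t}+\lceil H-t\rceil,
$$
and the last term is integer-valued and $\mathscr H$-measurable. For integer $k$, the events $\{\lceil Y+H-t\rceil>k\}$ and $\{Y+H>t+k\}$ coincide. So Eq. (6) gives
$$
F(Y+H)=\int_0^1F(\lceil Y+H-t\rceil)\,\mathrm dt\ge\int_0^1f(B_t)\,\mathrm dt-LW-6n\delta.
$$
Lemma 3(i) and $L\le n$ complete the proof. □

### 4.3 Large stakes

The next lemma adapts the random function argument by which Razborov bounded submodular complexity measures ([11]).

**Lemma 5.** *Suppose that $f(C_i)\le w$ and $f(C_i^c)\le w$ for $i=1,\dots,k$, where $k\ge1$. Then $f\le8k(w+\delta)$ on the field generated by $C_1,\dots,C_k$.*

*Proof.* Since $G$ is subadditive, $f$ is subadditive on disjoint unions. For the same reason, the identity $I_{B\setminus C_i}=I_{B\cup C_i}+I_{C_i^c}-1$ gives $f(B\setminus C_i)\le f(B\cup C_i)+w$. Together with Eq. (3), this yields
$$
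f(B\cap C_i)+f(B\setminus C_i)\le f(B)+2w+\delta \tag{7}
$$
for every event $B$.

Let $\mathscr F_i$ be the field generated by $C_1,\dots,C_i$, and let $e_i$ be the average of $f$ over $\mathscr F_i$. Then $e_0=0$. If $B$ and $B'$ are independent and uniform on $\mathscr F_{i-1}$, the disjoint union $(B\cap C_i)\cup(B'\setminus C_i)$ is uniform on $\mathscr F_i$. Taking expectations and using Eq. (7), we get $e_i\le e_{i-1}+2w+\delta$.

Finally, fix $A\in\mathscr F_k$ and let $B$ be uniform on $\mathscr F_k$. Then $B''=B\mathbin\triangle A^c$ is uniform too, and $A$ is the disjoint union of $B\cap B''$ and $B^c\cap(B'')^c$. By Eq. (3),
$$
f(A)\le4e_k+2\delta\le4k(2w+\delta)+2\delta\le8k(w+\delta).\qquad\square
$$

We now return to Eq. (5). For $s>0$, let $J_s=\{j\colon\mu_j\ge s\}$. Let $\mathscr H_s$ be the field generated by the $A_j$ with $j\in J_s$, and let $W_s$ be the maximum of $f$ on $\mathscr H_s$.

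**Lemma 6.** *The following estimates hold:*

*(i) $W_s\le16L(3\rho+1/s)$ for $s>0$;*

*(ii) $W_s\le K(\rho+nW_2/s)$ for $s\ge2$;*

*(iii) $W_s\le K(W_{Rs}+R\rho)$ for $s\ge2$ and $R\ge2$.*

*Proof.* For $S\subseteq J_s$, put $N_S=\sum_{j\in S}I_{A_j}$. Call $\{N_S\text{ is odd}\}$ and $\{N_S\text{ is even}\}$ *parity events*. Let $w_s$ be the largest value of $f$ on these events, as $S$ ranges over the subsets of $J_s$.

For a uniformly random $S$, the parity of $N_S$ separates two given atoms of $\mathscr H_s$ with probability $1/2$. Since $\binom n2 2^{-2L}<1$, some $2L$ parity events separate all the atoms, and hence generate $\mathscr H_s$. Lemma 5 gives
$$
W_s\le16L(w_s+\delta). \tag{8}
$$

Fix a parity event $C$, with index set $S$. Let $V=2\sum_iI_{\{N_S\ge i\}}$. Here $i$ runs over the odd elements of $\{1,\dots,n\}$ if $C=\{N_S\text{ is odd}\}$, and over the even elements otherwise. In both cases $I_C+N_S-V$ is constant. By Lemma 3(ii),
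$$
\sum_{i=1}^nf(\{N_S\ge i\})=F(N_S)\le\rho, \tag{9}
$$
and in particular $G(V)\le2\rho$. By Eq. (5),
$$
I_C+\frac Zs=\text{const}+V+\sum_{j=1}^m\nu_jI_{A_j},\qquad\nu_j=\frac{\mu_j}s-I_S(j)\ge0. \tag{10}
$$

To prove (i), use the subadditivity of $G$ and $f(A_j)=0$ in Eq. (10):
$$
f(C)\le G(V)+G(-Z)/s\le2\rho+1/s.
$$
Now apply Eq. (8), noting that $\delta\le\rho$.

To prove (ii), put $Z_2=\sum_{j\in J_2}\mu_jI_{A_j}$. Since $S\subseteq J_2$, Eq. (10) remains valid with $Z_2$ in place of $Z$ and the sum restricted to $J_2$. The omitted stakes add up to at most $2n$, so $\operatorname{osc}Z_2\le1+2n\le3n$. As $Z_2$ is $\mathscr H_2$-measurable, Eq. (4) gives $G(-Z_2)\le3nW_2$. As before, it follows that $f(C)\le2\rho+3nW_2/s$. Then Eq. (8) gives $W_s\le48L(\rho+nW_2/s)$, and $48L\le K$.

To prove (iii), put
$$
Y=I_C+Z/s,\qquad H=-\sum_{j\in J_{Rs}}\nu_jI_{A_j}.
$$
By Eq. (10), $Y+H$ is a constant plus a non-negative combination of at most $2n$ indicators. Those coming from $V$ have total coefficient at most $2n$, and the remaining $\nu_j$ are at most $R$. Lemma 3(ii) and Eq. (9) give
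$$
F(Y+H)\le2\rho+(2n+Rn)L^2\delta=(4+R)\rho.
$$
Since $s\ge2$, we have $0\le Y\le2$, and $\{Y>t\}=C$ for $1/2\le t<1$. Applying Lemma 4 to $Y/2$ and $H/2$, we obtain
$$
f(C)\le2F(Y)\le(8+2R)\rho+4LW_{Rs}+28n\delta.
$$
As $29n\delta\le2\rho$, it follows that
$$
w_s+\delta\le(10+2R)\rho+4LW_{Rs}\le4L(R\rho+W_{Rs}).
$$
Eq. (8) completes the proof. □

### 4.4 The change of variables theorem with an error term

**Theorem 7.** *Let $\underline P$ be a coherent lower probability with defect $\delta$ on a finite field with at most $n$ atoms, where $n\ge4$. Put $L=\lceil\log_2n\rceil+2$. Let $\Gamma$ be a strongly measurable mapping with non-empty values in an arbitrary measurable space $(\Omega,\mathscr A_\Omega)$. Then every $\mathscr A_\Omega$-measurable gamble $X$ satisfies*
$$
(C)\int X\,\mathrm d\underline P_*\le\underline E_*(X)\le\underline P_\circ(X)\le(C)\int X\,\mathrm d\underline P_*+\varepsilon\operatorname{osc}X,
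$$
*where, for any integer $a\ge1$, we may take*
$$
\varepsilon=\min\Big\{\frac1e,\ \ \frac{n^2\delta}4,\ \ 10L^2\sqrt{n\delta},\ \ (8L)^{2a+8}\,n^{1+1/a}\,\delta\Big\}.
$$

*Proof.* By Propositions 1 and 2, it remains to bound $F(Z)$ by the last two terms when $\delta>0$. Apply Lemma 4 to $Z$ and $H=-\sum_{j\in J_s}\mu_jI_{A_j}$. Lemma 3(ii) gives $F(Z+H)\le s\rho$, and $7n\delta\le\rho$. Hence
$$
F(Z)\le(s+1)\rho+LW_s\qquad\text{for all }s>0. \tag{11}
$$

Insert Lemma 6(i), and take $s=4L/\sqrt\rho$. With $u=L\sqrt\rho=L^2\sqrt{n\delta}$, we obtain
$$
F(Z)\le s\rho+16L^2/s+49L^2\rho=8u+49u^2.
$$
If $u\le1/25$, this is at most $10u$. If $u>1/25$, then $F(Z)\le1/e<10u$. This proves the third bound.

For the fourth, let $R=K(nK)^{1/a}$, so that $R\ge K$ and $R^a=nK^{a+1}$. Apply Lemma 6(iii) at $s=2,2R,\dots,2R^{a-1}$, and then Lemma 6(ii) at $s=2R^a$:
$$
\begin{aligned}
W_2&\le K^aW_{2R^a}+2K^aR\rho\\
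&\le K^{a+1}\rho+\frac{nK^{a+1}}{2R^a}W_2+2K^aR\rho\\
&\le\tfrac12W_2+3K^aR\rho.
\end{aligned}
$$
Thus $W_2\le6K^aR\rho$. Eq. (11) with $s=2$ now gives
$$
F(Z)\le7LK^aR\rho=7L^3K^{a+1+1/a}n^{1+1/a}\delta\le K^{a+4}n^{1+1/a}\delta.
$$
Since $K=(8L)^2$, this is the required bound. □

For $a=\lceil\sqrt{\ln n/\ln(8L)}\rceil$, the last term in the minimum is at most
$$
(8L)^{10}\,e^{3\sqrt{\ln n\,\ln(8L)}}\;n\delta.
$$
This proves the upper bound in (1). We have not tried to optimise the constants, and for moderate $n$ the two elementary terms are the smaller ones.

## 5 Can the bounds be improved?

We now bound the difference $\underline P_\circ-\underline E_*$ itself from below. Both of our constructions start from a belief function and slightly raise the lower probabilities of many events. The combined effect is small on every event, but large on one gamble.

**Lemma 8.** *Let $\underline Q$ be a belief function on a finite set $\Lambda$, and let $Q_0\in\mathscr M(\underline Q)$. Let $k\ge1$, and let $\gamma\colon\Lambda\to\Omega=\{0,\dots,k\}$ differ by a constant from $\sum_{j=1}^mI_{A_j}$, for some events $A_j$. Let $g,\eta>0$. Suppose that for every $A\subseteq\Lambda$ there is some $P_A\in\mathscr M(\underline Q)$ such that*
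$$
P_A(A)\le\underline Q(A)+\eta,\qquad P_A(A_j)\ge Q_0(A_j)+\frac gm\quad\text{for all }j. \tag{12}
$$
*Then there is a coherent lower probability $\underline P$ with $\underline Q\le\underline P\le\underline Q+\eta$ and $\delta(\underline P)\le2\eta$ such that, for $\Gamma(\lambda)=\{\gamma(\lambda)\}$, $\mathscr A_\Omega=\wp(\Omega)$ and $X(\omega)=\omega/k$,*
$$
\underline P_\circ(X)-\underline E_*(X)\ge\frac gk-(k+1)^2\eta.
$$

*Proof.* Let $\underline P$ be the lower envelope of the $P_A$ on events. It is coherent and lies between $\underline Q$ and $\underline Q+\eta$. Since $\underline Q$ is 2-monotone, $\delta(\underline P)\le2\eta$. Superadditivity and Eq. (12) give
$$
\underline P_\circ(X)=\underline E(\gamma)/k\ge(Q_0(\gamma)+g)/k.
$$
On the other hand, $\underline P\le Q_0+\eta$, so $(C)\int X\,\mathrm d\underline P_*\le Q_0(\gamma)/k+\eta$. Inverse images under $\gamma$ preserve unions and intersections, so $\delta(\underline P_*)\le2\eta$. Proposition 2(ii), applied on $\Omega$, gives
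$$
\underline E_*(X)\le Q_0(\gamma)/k+\eta+(k+1)^2\eta/2\le Q_0(\gamma)/k+(k+1)^2\eta.\qquad\square
$$

### 5.1 The exponent of $n$

**Theorem 9.** *There is an absolute constant $c>0$ such that, for all $n\ge4$ and $\delta\ge0$,*
$$
\Delta(n,\delta)\ge c\min\{1,n\delta/\log n\}.
$$
*Single-valued mappings into a three-element space suffice for this bound.*

*Proof.* Let $d\ge9$, $m=2^d$ and $h=8d$. We call the elements of $\mathbb F_2^d$ *labels*.

We begin with the standard random construction of a linear code. Choose $h$ non-zero linear functionals on $\mathbb F_2^d$, independently and uniformly. Each takes the value $1$ at a given non-zero vector with probability at least $1/2$. By Hoeffding's inequality, the probability that fewer than $h/4$ of them do so is at most $e^{-h/8}=e^{-d}$. Since $2^de^{-d}<1$, there is a choice for which this happens at no non-zero vector. Let $b_s$ be the set of labels where the $s$-th functional equals $1$. Then $|b_s|=m/2$, and any two distinct labels are separated by at least $h/4$ of the sets $b_1,\dots,b_h$.

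Let $\Lambda$ consist of the points $(s,x)$, where $1\le s\le h$ and $x$ is a set of labels with $|x\mathbin\triangle b_s|\le1$. Then $|\Lambda|=h(m+1)$. Put
$$
A_j=\{(s,x)\colon j\in x\},\qquad\gamma(s,x)=|x|-m/2+1\in\{0,1,2\}.
$$
For each $s$ and each label $j$, consider the *edge* with label $j$, lower end $(s,b_s\setminus\{j\})$ and upper end $(s,b_s\cup\{j\})$. Let $\underline Q(A)$ be the fraction of the $hm$ edges with both ends in $A$. This is a belief function. Selecting one end of every edge, with mass $1/(hm)$ each, gives an element of $\mathscr M(\underline Q)$. Let $Q_0$ select all the lower ends.

Fix $A\subseteq\Lambda$. Call an edge *blocked* if its upper end is in $A$ and its lower end is not. If $i\in b_s$ and $j\notin b_s$, then $(s,b_s)$ is the upper end of the edge given by $s$ and $i$, and the lower end of the edge given by $s$ and $j$. These two edges cannot both be blocked. So any two labels together have at least $h/4$ unblocked edges. In particular, at most one label has fewer than $h/8$, and we call it *exceptional*.

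Let $P_A$ select the upper end of every edge that is unblocked or has the exceptional label, and the lower end of every other edge. Moving from the lower to the upper end of an edge with label $j$ increases $I_{A_j}$ by one and leaves the other $I_{A_i}$ unchanged. Hence $P_A(A_j)\ge Q_0(A_j)+1/(8m)$ for all $j$. For an edge whose label is not exceptional, the selected end lies in $A$ only if both ends do. Hence $P_A(A)\le\underline Q(A)+1/m$.

Lemma 8, with $k=2$, $g=1/8$ and $\eta=1/m$, now gives a model with defect at most $2/m$ and
$$
\underline P_\circ(X)-\underline E_*(X)\ge\frac1{16}-\frac9m\ge\frac1{32}.
$$

To obtain smaller defects, take a probability $P$ and $0<\theta\le1$. The lower probability $\theta\underline P+(1-\theta)P$ is coherent, and its set of dominating probabilities is $\theta\mathscr M(\underline P)+(1-\theta)P$. The same holds for the induced lower probability, because $\Gamma$ is single-valued. So this operation multiplies both the defect and $\underline P_\circ(X)-\underline E_*(X)$ by $\theta$.

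The case $\delta=0$ is trivial, so let $\delta>0$. If $n\ge72\cdot513$, take the largest $d$ with $8d(2^d+1)\le n$. Then $d\ge9$ and
$$
n<8(d+1)(2m+1)\le18m\log_2n.
$$
The choice $\theta=\min\{1,m\delta/2\}$ gives
$$
\Delta(n,\delta)\ge\frac1{32}\min\Big\{1,\frac{n\delta}{36\log_2n}\Big\}.
$$

For the finitely many remaining $n\ge4$, we use [9, Example 2]. After identifying the atoms of its final field with points, it provides a coherent lower probability on four points, a single-valued mapping into three points, and a gamble with values in $[0,2]$ for which $\underline P_\circ-\underline E_*\ge1/4$. The same scaling gives $\Delta(n,\delta)\ge\min\{1,\delta\}/8$, and it suffices to decrease $c$. □

### 5.2 The constant $1/e$

**Theorem 10.** *For every $\delta>0$, we have $\lim_{n\to\infty}\Delta(n,\delta)=1/e$. This value is approached by single-valued mappings between finite spaces, with initial lower probabilities that are arbitrarily close to belief functions, uniformly on events.*

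*Proof.* The function $\Delta(n,\delta)$ is non-decreasing in $n$ and at most $1/e$. So we only have to construct finite models that approach this value.

Fix $k\ge3$, and let $q=\lfloor k/e\rfloor$. Let $V$ be a random variable with values in $\{q,\dots,k\}$ such that $\Pr(V\ge v)=q/v$ on this set. This is a truncated version of the equal-revenue distribution from pricing theory; compare [3]. We have $v\Pr(V\ge v)\le q$ for all integers $v\ge0$. Put
$$
g_0=\mathbb E V-q=q\sum_{v=q+1}^k\frac1v,
$$
so that $g_0/k\to1/e$ as $k\to\infty$. Fix $0<\eta<\min\{1,g_0,\delta/2\}$, and let $g=(1-\eta)(g_0-\eta)$.

For a large integer $r\ge k$, put $m=2r+k$ and
$$
\Lambda=\{x\subseteq\{1,\dots,m\}\colon r\le|x|\le r+k\},
$$
with $\gamma(x)=|x|-r$ and $A_j=\{x\colon j\in x\}$. Let $u_i$ be the uniform distribution on the level $\{\gamma=i\}$. Define
$$
Q_0=\sum_v\Pr(V=v)\,u_{k-v},
$$
$$
\underline Q(A)=Q_0(\{x\colon\text{every }y\in\Lambda\text{ with }y\supseteq x\text{ lies in }A\}).
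$$
Then $\underline Q$ is a belief function. Let $\mathscr U$ be the set of distributions of random elements $y$ of $\Lambda$ that can be coupled with $x\sim Q_0$ so that $y\supseteq x$. It is a compact convex subset of $\mathscr M(\underline Q)$, and it contains $Q_0$. We show that, for $r$ large enough, Eq. (12) has a solution in $\mathscr U$ for every $A$.

Fix $A$. By the minimax theorem, applied to $\{P\in\mathscr U\colon P(A)\le\underline Q(A)+\eta\}$, it suffices to prove the following. For any weights $\nu_j\ge0$ with $\sum_j\nu_j=m$, there is a coupling $y\supseteq x\sim Q_0$ such that
$$
\Pr(y\in A)\le\underline Q(A)+\eta,\qquad\mathbb E\sum_{j\in y\setminus x}\nu_j\ge g. \tag{13}
$$
Let $D$ be the set of those $x\in\Lambda$ that have a superset in $\Lambda\setminus A$. It is closed under taking subsets within $\Lambda$, and $\underline Q(A)=Q_0(D^c)$. For $x\in D$, choose such a superset $\phi(x)$. For $x\notin D$, put $\phi(x)=x$. There are two cases.

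*Case 1: $\nu_j\ge3k/\eta$ for some $j$.* Independently of $x$, take $y=\phi(x)$ with probability $1-\eta$, and $y=x\cup\{j\}$ with probability $\eta$. The latter set belongs to $\Lambda$ because $V\ge1$. The first condition in Eq. (13) holds, since $\phi(x)\in A$ only if $x\notin D$. Moreover $\Pr(j\notin x)\ge r/m\ge1/3$, so the expectation in Eq. (13) is at least $k\ge g$.

*Case 2: $\nu_j<3k/\eta$ for all $j$.* Let $J=\{j\colon\nu_j\ge1-\eta\}$. From $m\le(1-\eta)m+3k|J|/\eta$ we get $|J|\ge\eta^2m/(3k)$.

Consider the Markov kernel $T$ that adds to a set $x$ below level $k$ a uniformly chosen element of $J\setminus x$. If $J\subseteq x$, it adds an arbitrary element outside $x$. For a set $x'$ at level $i+1$, with $z=|x'\cap J|$, counting the predecessors $x'\setminus\{j\}$ with $j\in J$ gives
$$
\frac{(u_iT)(x')}{u_{i+1}(x')}\ge\frac{z}{|J|-z+1}\cdot\frac{r+k-i}{r+i+1}. \tag{14}
$$
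Under any $u_l$, the hypergeometric proportion $z/|J|$ has mean $(r+l)/m$ and variance at most $1/(4|J|)$. It therefore tends to $1/2$ in probability as $r\to\infty$. It follows that $u_l(\{x\colon J\subseteq x\})=o(1)$, and that the right-hand side of Eq. (14) tends to $1$ in $u_{i+1}$-probability.

The total variation distance between $u_iT$ and $u_{i+1}$ is the $u_{i+1}$-expectation of $(1-u_iT/u_{i+1})^+$, so it is $o(1)$. By induction, the distance between $u_0T^i$ and $u_i$ is $o(1)$ for all $i\le k$. These estimates, and those below, are uniform in $A$ and in the weights, for fixed $k$ and $\eta$.

Draw $x\sim Q_0$, at level $k-V$, and run $T$ up to level $k$. If $x\notin D$, stop at the final state and let $y$ be that state. If $x\in D$, stop at the last state that belongs to $D$, and let $y$ be its image under $\phi$. Then $\Pr(y\in A)=Q_0(D^c)=\underline Q(A)$.

Let $\sigma\le k$ be the number of steps from $x$ to the stopping state. With probability $1-o(1)$, all these steps add elements of $J$. So
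$$
\mathbb E\sum_{j\in y\setminus x}\nu_j\ge(1-\eta)(\mathbb E\sigma-o(1)).
$$
Up to an error $o(1)$ in $\mathbb E\sigma$, we may generate the path differently. Draw a complete $T$-chain $x_0\subset\dots\subset x_k$ with $x_0\sim u_0$, independently of $V$, and retain its part from level $k-V$ onwards. Let $\tau$ be the last index with $x_\tau\in D$, or $-1$ if there is none. For this path,
$$
\sigma=V-(k-\tau)I_{\{V\ge k-\tau\}}.
$$
As $\tau$ is independent of $V$, the expectation of this variable is at least $\mathbb EV-q=g_0$. Hence Eq. (13) holds for all sufficiently large $r$.

Lemma 8 now gives a coherent $\underline P$ within $\eta$ of $\underline Q$, with defect at most $2\eta<\delta$, such that
$$
\underline P_\circ(X)-\underline E_*(X)\ge\frac{(1-\eta)(g_0-\eta)}k-(k+1)^2\eta.
$$
Let first $\eta\to0$, and then $k\to\infty$. □

We can now answer both questions from the Introduction.

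**Corollary 11.** *(i) As $n\to\infty$, we have $\Delta(n,\delta)=n^{o(1)}\min\{1,n\delta\}$, uniformly in $\delta>0$.*

*(ii) $\Delta(n,\delta_n)$ tends to zero if $\delta_n\,n(\log n)^4\to0$, and stays bounded away from zero if $\delta_n\ge(\log n)/n$.*

*(iii) Over arbitrary spaces, coherent lower probabilities with defect at most $\delta$ and measurable gambles $0\le X\le1$, the supremum of $\underline P_\circ(X)-\underline E_*(X)$ is $0$ for $\delta=0$, and $1/e$ for every $\delta>0$.*

*Proof.* The first two statements follow from Theorems 7 and 9. The third follows from Propositions 1 and 2 and Theorem 10. □

## 6 Conclusions

The change of variables theorem of [9] extends to all coherent lower probabilities once an error term is allowed. On a finite initial field with $n$ atoms, a subject who keeps only the induced betting rates loses at most $n^{1+o(1)}\delta$ times the oscillation of a measurable gamble. The Choquet integral already achieves this accuracy, whatever the final space and the strongly measurable mapping. The exponent of $n$ cannot be lowered, even for single-valued mappings into three points.

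Without a bound on the size of the initial space, a small positive defect gives no better guarantee than coherence alone: in both cases the worst-case loss is $1/e$ times the oscillation.

We have not determined the subpolynomial factor in (1). In particular, it remains open whether $\Delta(n,\delta)$ is bounded by $n\delta$ times a fixed power of $\log n$.
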